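# Online Conformal Prediction from One CDF Evaluation per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal prediction builds prediction sets for data streams that need not be exchangeable. Conformal Optimistic Prediction (COP) brings in a forecast of the score's cumulative distribution function (CDF), which it evaluates once per round and never inverts. We ask how much one evaluation is worth. For scores in $[0,B]$ and exact forecasts, we prove that the minimax dynamic regret in quantile loss over $T$ rounds is
$$\Theta\big(P\log^*(BT/P)\big).$$
Here $P$ is the path-length budget of the comparator, ranging from $2B$ to a constant fraction of $BT$, and $\log^*$ is the iterated logarithm. Our algorithm has static regret $O(B)$, whereas COP with a constant learning rate can incur $\Omega(B\sqrt T)$. No fixed number of evaluations improves the rate, and no deterministic algorithm attains it. The bound degrades additively with forecast error. For an additional regret of $3B$, long-run coverage holds on every sequence, however wrong the forecasts are.

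## 1 Introduction

Prediction sets for time series must remain reliable while the data distribution changes. Online conformal prediction (CP) achieves this by adjusting a score threshold after each observation (Gibbs & Candès, 2021; Angelopoulos et al., 2023). Trivial sets can also achieve long-run coverage, so efficiency is commonly measured by regret in the quantile loss (Bhatnagar et al., 2023). Against a comparator that moves a total distance $P$, online convex optimization gives regret $O(\sqrt{BT(B+P)})$ (Zhang et al., 2018).

A forecast of the next score's distribution should help. An exact conditional CDF could be inverted to find the conditional quantile, which has no positive expected regret. Inversion, however, requires access to the forecast at many thresholds. Hu, Wu, Xia and Zou (2025) avoid it: their algorithm COP evaluates the forecast at one point and uses the result as an optimistic gradient. Its regret bound remains of order $\sqrt T$ even for exact forecasts.

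This leaves a basic question. *How much of the benefit of inverting a CDF can be obtained by evaluating it once?*

In this work, we show that one evaluation removes the polynomial dependence on the horizon, and we determine what remains. Our contributions are as follows.

- We propose Probed Conformal Prediction (ProbeCP). It stores $O(\log^*T)$ scores and makes one evaluation per round, either before or after the score is revealed. With exact forecasts, its regret is $O(B+P\log^*T)$ for all $P$ simultaneously. No density or smoothness assumption is needed (Theorem 1).
- We prove a matching lower bound for any fixed number of evaluations before the score and unlimited evaluations afterwards. Deterministic algorithms must pay the larger amount $\Omega(P\log\log(BT/P))$ (Theorem 2).
- We show that COP's own refinement formula gives regret $O(B+P\log T)$ deterministically, once its primary radius and scale factor are chosen differently (Theorem 3).
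- We add distribution-free, finite-sample coverage and protection against bad forecasts, at constant extra regret (Theorem 4).

## 2 Background

### 2.1 Problem Setup

In round $t=1,\dots,T$, the learner outputs a radius $q_t$ and the set $\{y:S_t(X_t,y)\le q_t\}$. It then observes the score $s_t=S_t(X_t,Y_t)\in[0,B]$. Fix $\alpha\in(0,1)$, put $\tau=1-\alpha$, and write
$$\mathrm{err}_t=\mathbf 1\{s_t>q_t\},\qquad \ell_t(q)=\tau(s_t-q)_++\alpha(q-s_t)_+ .$$

Each round comes with a forecast CDF $\hat F_t$, which the learner can access only through evaluations. An **evaluation** at $x$ returns $(\hat F_t(x-),\hat F_t(x))$. For a continuous forecast this is a single number.

Let $\mathcal F_t$ contain everything determined at the start of round $t$, including $X_t$, $\hat F_t$ and the learner's past coins. The coins of round $t$ are independent of $(\mathcal F_t,s_t)$. Let $F_t$ be the conditional CDF of $s_t$ given $\mathcal F_t$. Forecasts are **exact** if $\hat F_t=F_t$. The score process is otherwise arbitrary.

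A **comparator** is a sequence of $\mathcal F_t$-measurable points $u_t\in[0,B]$, for example any fixed sequence. For radii $r_1,\dots,r_T$, define
$$\mathrm{Reg}_T(r,u)=\mathbb E\sum_{t=1}^T[\ell_t(r_t)-\ell_t(u_t)],\qquad P_T=\sum_{t=2}^T|u_t-u_{t-1}|.$$
Finally, let $\mathrm{tow}(0)=1$, $\mathrm{tow}(i+1)=e^{\mathrm{tow}(i)}$, and $\log^*x=\min\{i\ge1:\mathrm{tow}(i)\ge x\}$.

### 2.2 Conformal Prediction with Distributional Forecasts

COP maintains a primary radius $\hat q_t$ and refines it with one evaluation:
$$q_t=\hat q_t-\lambda_t\big(\hat F_t(\hat q_t)-\tau\big),\qquad \hat q_{t+1}=\hat q_t+\eta(\mathrm{err}_t-\alpha).\tag{1}$$
The regret bound of Hu et al. (2025) contains the term $\eta\sum_t(\alpha-\mathrm{err}_t-M_t)^2$, where $M_t$ is a hint computed before the score is seen. No hint removes the conditional variance of $\mathrm{err}_t$ from this term.

Other recent work treats training-conditional regret (Liang et al., 2026), parameter-free updates (Liu et al., 2026), and the cost of enforcing long-run coverage (Gui et al., 2026). To our knowledge, the minimax value of limited access to a forecast CDF has not been studied.

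### 2.3 Online Learning with Hints and Probes

Optimistic methods exploit predictions of the next gradient (Rakhlin & Sridharan, 2013). The work closest to ours lets the learner choose what to ask. Bhaskara et al. (2023) allow a comparison of the upcoming loss at two points, and obtain horizon-independent static regret under gradient and curvature bounds. Di Gregorio et al. (2026) remove the curvature assumption. With a noiseless probe in every round, their bound is $O(\log T)$ in dimension one.

Those probes concern the realized loss, and those guarantees are for a fixed comparator. Our probes concern a forecast of the expected loss, and our tight bounds are for moving comparators. Paes Leme et al. (2021) track a moving target from binary feedback, but that feedback arrives after the decision.

We use several classical ideas: the perturbed leader with lookahead (Kalai & Vempala, 2005), work functions (Borodin et al., 1992), log-uniform thresholds from online search (El-Yaniv et al., 2001), and equal-revenue distributions from auction theory. Using a probe to imitate a leader with lookahead is due to Bhaskara et al. (2023).

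## 3 Method and Theory

### 3.1 Probed Conformal Prediction

We first note that the $\sqrt T$ rate of COP cannot be removed by a better analysis. All proofs are in Appendix B.

**Proposition 1.** *Let $T\ge64$. For any constant $\eta>0$ and any deterministic $\hat q_1$ and $(\lambda_t)$, there is a constant score sequence with exact forecasts on which (1) has static regret at least $\min(\alpha,\tau)B\sqrt T/512$.*

Our method starts from a decomposition of the loss. Let $\hat\theta_t=\inf\{x:\hat F_t(x)\ge\tau\}$ be the forecast quantile, which we never compute. An evaluation compares a point with it, since $\hat F_t(x)<\tau$ if and only if $x<\hat\theta_t$. With an independent uniform $V_t\in[0,1]$, define
$$\omega_t=\mathbf 1\{(1-V_t)\hat F_t(s_t-)+V_t\hat F_t(s_t)<\tau\},\qquad 
H_t(q)=\begin{cases}(s_t-q)_+,&\omega_t=1,\\ (q-s_t)_+,&\omega_t=0.\end{cases}$$
If $\omega_t=1$ then $s_t\le\hat\theta_t$, and if $\omega_t=0$ then $s_t\ge\hat\theta_t$. Checking both cases gives
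$$H_t(\hat\theta_t)=0,\qquad \ell_t(q)=H_t(q)+(\omega_t-\tau)(q-s_t).\tag{2}$$

We measure forecast error by
$$\varepsilon_t=\big|\mathbb E[\omega_t\mid\mathcal F_t]-\tau\big|\le\|\hat F_t-F_t\|_\infty .$$
This vanishes for exact forecasts, and also under a global form of the same-sign condition of Hu et al. (2025); see Appendix A.1. When $\varepsilon_t=0$, the linear term in (2) contributes nothing to expected regret. It remains to compete on the hinge losses $H_t$.

ProbeCP has a depth parameter $d\ge1$. It keeps a sorted list $z_1\le\dots\le z_N$ with $N=2d+30$, and two fixed endpoints $z_0=0$ and $z_{N+1}=B$. The indices $d,\dots,d+31$ form the *core*. The other indices are $L_i=d-i$ and $R_i=d+31+i$ for $1\le i\le d$. Set
$$\Lambda_1=4,\qquad \Lambda_{i+1}=e^{\Lambda_i}/4,\qquad a_i=2^{-i}/(1-2^{-d}).$$

**Algorithm 1 (ProbeCP).** Initialize the list with $N/2$ copies of $0$ and $N/2$ copies of $B$. In round $t$:

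1. Independently draw $j$ uniformly from the core and $i\in\{1,\dots,d\}$ with probability $a_i$. Draw $f$ uniformly from $\{L_i,R_i\}$.
2. Set the primary radius $\hat q_t=z_j+e^{-\Lambda_i}(z_f-z_j)$, and toss a fair coin.
3. **Heads: probe.** Draw $U$ uniformly from $[0,1]$ and evaluate $\hat F_t$ at $x=z_j+e^{-\Lambda_iU}(z_f-z_j)$. Output $r_t=\max(\hat q_t,x)$ if $\hat F_t(x)<\tau$, and $r_t=\min(\hat q_t,x)$ otherwise. Leave the list unchanged.
4. **Tails: learn.** Output $r_t=\hat q_t$. After observing $s_t$, evaluate $\hat F_t$ at $s_t$ to obtain $\omega_t$. Insert $s_t$ into the list. Then delete the smallest entry if $\omega_t=1$, and the largest otherwise.

**Theorem 1.** *For every score process, all forecasts and every comparator,*
$$\mathrm{Reg}_T(r,u)\le 34B+(4d+60)\,\mathbb EP_T+\frac{BT}{\mathrm{tow}(d)}+B\sum_{t=1}^T\mathbb E\varepsilon_t .$$
*In particular, with exact forecasts and $d=\log^*T$, the regret is at most $35B+(4\log^*T+60)\,\mathbb EP_T$.*

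The iterated logarithm comes from an asymmetry in the probe. When moving toward $z_f$ is harmful, the learner does no worse than playing $z_f$ with probability $e^{-\Lambda_i}$. When it is helpful, the learner does as well as playing $z_f$ with probability $1/(2\Lambda_i)$. Each list position can therefore pay for the risk taken at the previous position while taking an exponentially smaller risk itself. After $\log^*T$ positions, the unpaid risk is below $1/T$.

### 3.2 Optimality

One might expect a few more evaluations to remove the factor $\log^*$. They do not.

**Theorem 2.** *For every $k\ge0$ there is $c=c(\alpha,k)>0$ such that the following holds whenever $2B\le P\le cBT$. Consider any algorithm that makes at most $k$ adaptive evaluations before each output, and any number afterwards. There are a fixed score sequence with exact forecasts and a fixed comparator with $P_T\le P$ such that*
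$$\mathrm{Reg}_T\ge cP\log^*(BT/P).$$
*If the algorithm is deterministic, they can be chosen so that $\mathrm{Reg}_T\ge cP\log\log(BT/P)$.*

Taking $d=\log^*(BT/P)$ in Theorem 1 matches the first bound.

**Corollary 1.** *Fix $\alpha$ and $k\ge1$. With exact forecasts and at most $k$ evaluations per round, the minimax regret against comparators with $P_T\le P$ is $\Theta(P\log^*(BT/P))$ throughout the range $2B\le P\le cBT$. As $BT/P\to\infty$, attaining this rate requires randomization.*

### 3.3 Connection with COP

ProbeCP is randomized and sometimes spends its evaluation after the score arrives. Most of the improvement is also available under COP's own protocol: one deterministic evaluation at the primary radius, followed by the refinement in (1).

Maintain a function $p_t:[0,B]\to(0,1)$, starting from $p_1\equiv1/2$, and set
$$\hat q_t=\int_0^Bp_t(y)\,dy,\qquad w_t=\int_{\hat q_t}^Bp_t(y)\,dy,\qquad r_t=\hat q_t-\tfrac23w_t\big(\hat F_t(\hat q_t)-\tau\big).\tag{3}$$
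After observing $s_t$, with $\gamma=1/(T+1)$, put
$$h_t(y)=\hat F_t(\hat q_t)-\tau+\mathbf 1\{s_t\le y\}-\mathbf 1\{s_t\le\hat q_t\},\qquad 
p_{t+1}=\gamma+\frac{(1-2\gamma)\,p_te^{-h_t/6}}{1-p_t+p_te^{-h_t/6}}.$$
This runs Fixed Share (Herbster & Warmuth, 1998) at each level $y$, using the evaluation as a control variate. Each $p_t$ is a step function with at most $t$ pieces.

**Theorem 3.** *For every score process, all forecasts and every comparator, the radii (3) lie in $[0,B]$ and satisfy*
$$\mathrm{Reg}_T(r,u)\le 11B+6\log(T+1)\,\mathbb EP_T+B\sum_{t=1}^T\mathbb E\big|\hat F_t(\hat q_t)-F_t(\hat q_t)\big| .$$

### 3.4 Coverage Guarantees

We now turn either sequence $r_t$ into a valid conformal procedure, with no further evaluations. The construction combines known devices: coverage from a bettor's wealth (Podkopaev et al., 2024; Liu et al., 2026), and adding a correction whose total loss is bounded (Cutkosky, 2019).

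Let $b_t\in[0,B]$ be the output of any fallback online method. Put $(\phi_t^1,\phi_t^2,\phi_t^3)=(B,-B,b_t-r_t)$, $W_1^j=1$ and $\eta=\sqrt{\log(T+3)/T}$. Output and update
$$q_t=r_t+\eta\sum_{j=1}^3W_t^j\phi_t^j,\qquad W_{t+1}^j=W_t^j\Big(1+\eta(\mathrm{err}_t-\alpha)\frac{\phi_t^j}{B}\Big).\tag{4}$$

**Theorem 4.** *Let $T\ge11$. On every realization of the scores, forecasts and coins,*
$$\Big|\frac1T\sum_{t=1}^T\mathrm{err}_t-\alpha\Big|\le2\sqrt{\frac{\log(T+3)}T},$$
$$\sum_t\ell_t(q_t)\le3B+\min\Big\{\sum_t\ell_t(r_t),\ \sum_t\ell_t(b_t)+2B\sqrt{T\log(T+3)}\Big\}.$$

Thus the rate of Corollary 1 is attained by a procedure with distribution-free coverage. With the method of Zhang et al. (2018) as fallback, the same procedure has regret $O(\sqrt{BT(B+P)}+B\sqrt{T\log T})$ under arbitrary forecasts.

This coverage rate is slower than the $O(1/T)$ of COP with a fixed learning rate. Appendix A.2 shows that, up to the logarithm, the slowdown is unavoidable for constant static regret.

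## 4 Conclusions

One CDF evaluation per round gives constant static regret and dynamic regret $\Theta(P\log^*(BT/P))$. Any fixed number of evaluations gives the same rate, and that rate is compatible with long-run coverage under arbitrary forecasts.

Our results concern quantile loss rather than average set size. We have not optimized constants or run experiments. The optimal deterministic factor lies between $\log\log T$ and $\log T$ and remains open. We also leave open whether $\log^*T$ is attainable when the single evaluation must always precede the score.

## References

- A. Angelopoulos, E. Candès, R. Tibshirani. Conformal PID control for time series prediction. NeurIPS, 2023.
- A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, K. Munagala. Online learning and bandits with queried hints. ITCS, 2023.
- A. Bhatnagar, H. Wang, C. Xiong, Y. Bai. Improved online conformal prediction via strongly adaptive online learning. ICML, 2023.
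- A. Borodin, N. Linial, M. Saks. An optimal on-line algorithm for metrical task system. JACM, 1992.
- A. Cutkosky. Combining online learning guarantees. COLT, 2019.
- S. Di Gregorio, A. Gupta, S. Leonardi, M. Russo. Online convex optimization with sublinear noisy probes. arXiv:2606.14640, 2026.
- R. El-Yaniv, A. Fiat, R. Karp, G. Turpin. Optimal search and one-way trading online algorithms. Algorithmica, 2001.
- I. Gibbs, E. Candès. Adaptive conformal inference under distribution shift. NeurIPS, 2021.
- Y. Gui, R. F. Barber, C. Ma. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.
- M. Herbster, M. Warmuth. Tracking the best expert. Machine Learning, 1998.
- D. Hu, J. Wu, S.-T. Xia, C. Zou. Distribution-informed online conformal prediction. arXiv:2512.07770, 2025.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
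- J. Liang, Z. Ren, Y. Chen. Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537, 2026.
- T. Liu, E. Dobriban, F. Orabona. Online conformal prediction via universal portfolio algorithms. arXiv:2602.03168, 2026.
- R. Paes Leme, B. Sivan, Y. Teng, P. Worah. Learning to price against a moving target. ICML, 2021.
- A. Podkopaev, D. Xu, K.-C. Lee. Adaptive conformal inference by betting. ICML, 2024.
- A. Rakhlin, K. Sridharan. Online learning with predictable sequences. COLT, 2013.
- L. Zhang, S. Lu, Z.-H. Zhou. Adaptive online learning in dynamic environments. NeurIPS, 2018.

## A Some Discussions

### A.1 Discussions on the Forecast Error

Drop the index $t$. We have $\omega=1$ when $s<\hat\theta$, and $\omega=0$ when $s>\hat\theta$. When $s=\hat\theta$, we have $\omega=1$ with a probability $\rho$ satisfying $(1-\rho)\hat F(\hat\theta-)+\rho\hat F(\hat\theta)=\tau$. Hence
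$$\mathbb E[\omega\mid\mathcal F]=(1-\rho)F(\hat\theta-)+\rho F(\hat\theta),$$
which gives $\varepsilon\le\|\hat F-F\|_\infty$.

For continuous $F$, this reads $\varepsilon=|F(\hat\theta)-\tau|$. In particular, $\varepsilon=0$ if both CDFs are continuous and $\hat F-\tau$ and $F-\tau$ have the same sign everywhere.

### A.2 Discussions on the Coverage Rate

The following observation is a quantile-loss analogue of the obstruction in Gui et al. (2026).

Let the scores be i.i.d. uniform on $[0,B]$, and let $\pi_t=\mathbb P(\mathrm{err}_t=1\mid\mathcal F_t,q_t)$. The regret against $u_t\equiv\tau B$ is at least $\frac B2\sum_t\mathbb E(\pi_t-\alpha)^2$. Suppose this regret is at most $AB$. By the chain rule and $\mathrm{KL}\le\chi^2$, the law of $(\mathrm{err}_t)$ has divergence at most $2A/(\alpha\tau)$ from the i.i.d. Bernoulli$(\alpha)$ law.

If $|\sum_t(\mathrm{err}_t-\alpha)|\le D$ always holds, this event must therefore have probability at least $e^{-2A/(\alpha\tau)}$ under the Bernoulli law. That probability is $O((D+1)/\sqrt T)$. So $D=\Omega(\sqrt T)$ for fixed $A$ and $\alpha$.

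## B Proofs

### B.1 Proof of Proposition 1

Let $s_t\equiv s$ and let $\hat F_t$ be the point mass at $s$. The comparator $s$ has zero loss. We average over $s$ uniform on $[0,B]$.

Since $\hat F_t(\hat q_t)\in\{0,1\}$, the radius $q_t$ lies in a union of two arithmetic progressions that do not depend on $s$. Each has $t$ terms and spacing $\eta$.

Suppose $\eta\le B/\sqrt T$. For $t\le\sqrt T/8$, the $B/16$-neighbourhood of this union has length at most $B/2$. Hence $\mathbb E|q_t-s|\ge B/32$ in at least $\sqrt T/16$ rounds.

Suppose $\eta>B/\sqrt T$, and put $\rho=B/(16\sqrt T)$. At most $4\sqrt T$ points of the union lie within $\rho$ of $[0,B]$. Their $\rho$-neighbourhoods have total length at most $B/2$, so $\mathbb E|q_t-s|\ge\rho/2$ in every round.

In both cases, $\ell_t(q_t)\ge\min(\alpha,\tau)|q_t-s|$ gives the claim for some $s$. ∎

### B.2 Proof of Theorem 1

Write $\delta_i=e^{-\Lambda_i}$ and $\kappa_i=1/(2\Lambda_i)$. Since $e^{4x}/4\ge4e^x$ for $x\ge1$, induction gives $\Lambda_i\ge4\,\mathrm{tow}(i-1)$. The parameters therefore satisfy
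$$a_{i+1}\kappa_{i+1}=a_i\delta_i,\qquad \frac{a_1\kappa_1}2\ge\frac1{32},\qquad \delta_i,\kappa_i\le\frac18,\qquad\delta_d\le\frac1{\mathrm{tow}(d)}.\tag{5}$$

In the next three lemmas we fix a round, condition on $(\mathcal F_t,s_t,\omega_t)$, and drop the index $t$. The first lemma describes one probe.

**Lemma 1.** *Given $j$, $i$ and $f$,*
$$\mathbb EH(r)\le(1-\rho)H(z_j)+\rho H(z_f),$$
*where $\rho=\kappa_i$ if $(\omega,f)$ is $(1,R_i)$ or $(0,L_i)$, and $\rho=\delta_i$ otherwise.*

*Proof.* Drop the subscript $i$ from $\Lambda_i,\delta_i,\kappa_i$. If $r>\hat q$ then $r=x<\hat\theta$, and if $r<\hat q$ then $r=x\ge\hat\theta$. So $r$ always lies between $\hat q$ and $\hat\theta$. The convex function $H$ is minimized at $\hat\theta$ by (2), so
$$H(r)\le H(\hat q)\le(1-\delta)H(z_j)+\delta H(z_f).$$

Now let $(\omega,f)=(1,R_i)$. The case $z_f=z_j$ is trivial, so change coordinates to make $z_j=0$ and $z_f=1$. Then $r\ge\hat q=\delta$. Including the probability of heads, the probe has density $\kappa/x$ on $[\delta,1]$.

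If $s\le0$, then $H(r)=0$. Otherwise put $v=\min(s,1)$. Since $H(q)=s-\min(q,s)$, the claim becomes
$$\mathbb E\min(r,s)\ge\kappa v.$$
If $v\le\delta$, then $\min(r,s)=v$ and we are done. If $v>\delta$, every probe $x<v$ lies below $\hat\theta$ and is accepted. Therefore
$$\mathbb E\min(r,s)\ge\delta+\int_\delta^v(x-\delta)\frac\kappa x\,dx=\kappa v+\delta\Big(1-\kappa-\kappa\log\frac v\delta\Big)\ge\kappa v,$$
because $\kappa\log(v/\delta)\le\kappa\Lambda=1/2$.

The case $(0,L_i)$ is the mirror image, in which every probe $x>s$ is accepted. ∎

The second lemma shows that ProbeCP does as well as a player who sees $\omega$ in advance and shifts by one list position accordingly.

**Lemma 2.** *There are weights $\nu_0,\dots,\nu_N\ge0$, depending only on $d$, with $\sum_l\nu_l\le1$ and $\sum_l\nu_l|l-N/2|\le17$, such that*
$$\mathbb EH(r)\le\sum_{l=0}^N\nu_lH(z_{l+\omega})+B\delta_d .$$

*Proof.* Averaging Lemma 1 over $j,i,f$ gives $\mathbb EH(r)\le\sum_{l=0}^{N+1}\pi^\omega_lH(z_l)$, with the following probability vectors.

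| | index $L_i$ | each core index | index $R_i$ |
|---|---|---|---|
| $\pi^0$ | $a_i\kappa_i/2$ | $\beta$ | $a_i\delta_i/2$ |
| $\pi^1$ | $a_i\delta_i/2$ | $\beta$ | $a_i\kappa_i/2$ |

The value $\beta$ is the same in both rows, and $\beta\le1/32\le a_1\kappa_1/2$. Put $\nu_l=\pi_l^0$ for $0\le l\le N$.

If $\omega=0$, the omitted index $N+1=R_d$ contributes at most $B\delta_d$, which proves the inequality.

If $\omega=1$, the index $0=L_d$ contributes at most $B\delta_d$. By the first identity in (5), $\pi^1_{l+1}=\nu_l$ for all $0\le l\le N$, with two exceptions:

- at $l=d-1$, we have $\nu_l=a_1\kappa_1/2$ and $\pi^1_{l+1}=\beta$;
- at $l=d+31$, we have $\nu_l=\beta$ and $\pi^1_{l+1}=a_1\kappa_1/2$.

So $(\pi^1_{l+1})_l$ is obtained from $\nu$ by moving nonnegative mass to a larger index. Since $H(z_{l+1})=(s-z_{l+1})_+$ is nonincreasing in $l$, the inequality follows.

Finally, $|l-N/2|$ is at most $16$ on the core and at most $16+i$ at $L_i$ and $R_i$. These two indices have total weight at most $a_i/8$, and $\sum_iia_i\le2$. Hence $\sum_l\nu_l|l-N/2|\le16+1/4$. ∎

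The third lemma bounds the regret of the player who sees $\omega$. For $0\le l\le N$, define
$$\Psi_l(z,u)=\sum_{i=1}^l(z_i-u)_++\sum_{i=l+1}^N(u-z_i)_+ .$$

**Lemma 3.** *Let $z'$ be the list that step 4 would produce. For every $u\in[0,B]$ and $0\le l\le N$,*
$$H(z_{l+\omega})-H(u)\le\Psi_l(z,u)-\Psi_l(z',u).$$

*Proof.* For $y\in(0,B)$, let $G(y)=\#\{1\le i\le N:z_i\le y\}$. Then
$$\Psi_l(z,u)=\int_0^u(G-l)_+\,dy+\int_u^B(l-G)_+\,dy.\tag{6}$$

If $\omega=1$, the update replaces $G$ by $(G-1)_+$ on $\{y<s\}$ and leaves it unchanged elsewhere. At a level $y<s$, the integrand in (6) drops by $\mathbf 1\{G>l\}$ if $y<u$, and by at least $\mathbf 1\{G>l\}-1$ if $y>u$. The total drop is thus at least
$$\int_0^s\big(\mathbf 1\{G>l\}-\mathbf 1\{y>u\}\big)\,dy=(s-z_{l+1})_+-(s-u)_+ .$$

If $\omega=0$, the update replaces $G$ by $\min(G+1,N)$ on $\{y\ge s\}$. At such a level, the integrand drops by $\mathbf 1\{G<l\}$ if $y>u$, and by at least $\mathbf 1\{G<l\}-1$ if $y<u$. The total drop is at least $(z_l-s)_+-(u-s)_+$. ∎

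*Proof of Theorem 1.* Let $z^t$ be the list at the start of round $t$, and let $\Psi=\sum_l\nu_l\Psi_l$. This function is nonnegative and $N$-Lipschitz in $u$. Initially $G\equiv N/2$, so (6) and Lemma 2 give $\Psi(z^1,u_1)\le17B$.

The list is updated with probability $1/2$, independently of $(\mathcal F_t,s_t,\omega_t)$. Since $H_t\ge0$ and $\sum_l\nu_l\le1$, Lemmas 2 and 3 give
$$\mathbb E[H_t(r_t)-H_t(u_t)]\le2\,\mathbb E\big[\Psi(z^t,u_t)-\Psi(z^{t+1},u_t)\big]+B\delta_d .$$
Summing over $t$ and using the Lipschitz property,
$$\mathbb E\sum_t[H_t(r_t)-H_t(u_t)]\le34B+2N\,\mathbb EP_T+BT\delta_d .$$

By (2), it remains to add $\sum_t\mathbb E[(\omega_t-\tau)(r_t-u_t)]$. The two factors are independent given $\mathcal F_t$, and $|r_t-u_t|\le B$. So this sum is at most $B\sum_t\mathbb E\varepsilon_t$. The theorem follows from (5) and $2N=4d+60$. ∎

### B.3 Proof of Theorem 2

We use no covariates and let $\hat F_t$ be the point mass at $s_t$, which is exact for a fixed score sequence. An evaluation at $x$ then reveals only whether $s_t<x$, $s_t=x$ or $s_t>x$.

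Fix the past and the learner's coins. At most $2^k$ answer sequences contain no equality, and at most $2^k-1$ values of $s_t$ produce an equality. So **the output lies in a set of at most $K=2^{k+1}$ candidates that does not depend on $s_t$.**

For a score $s\ge0$, the gain of a radius $q$ over the radius $0$ is
$$g(q,s)=\ell(0)-\ell(q)=\min(\tau q,\ s-\alpha q)\le q_+\mathbf 1\{s>\alpha q\}.\tag{7}$$

We build *episodes* of $n$ rounds with nonincreasing scores. Throughout an episode, the comparator equals the last score $u$ of that episode, so it gains $\tau u$ per round. We arrange that the learner gains at most half as much.

**Step 1: an episode against a randomized learner.** Let $m=\lceil4K/(\alpha\tau)\rceil$ and $M_{n+1}=0$. For $i=n,\dots,1$, define
$$m_i=m2^{M_{i+1}},\qquad M_i=M_{i+1}+m_i .$$
Draw independent variables $D_1,\dots,D_n$ with
$$\mathbb P(D_i=2^{-j})=2^j/Z_i\quad(1\le j\le m_i),\qquad Z_i=2^{m_i+1}-2 .$$
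Then $\mathbb ED_i=m_i/Z_i$. Summing a geometric series gives $y\,\mathbb P(D_i\ge y)\le2/Z_i$ for all $y>0$.

The $i$-th score is $s^{(i)}=s^{(i-1)}D_i$, where $s^{(0)}=B$. For a fixed candidate $q>0$,
$$q\,\mathbb P\big(s^{(i)}>\alpha q\mid\text{past}\big)\le\frac{2s^{(i-1)}}{\alpha Z_i}=\frac2{\alpha m_i}\,\mathbb E\big[s^{(i)}\mid\text{past}\big].$$
Sum the bound (7) over the $K$ candidates, and use $u=s^{(n)}\ge2^{-M_{i+1}}s^{(i)}$. The learner's expected gain in round $i$ is at most
$$\frac{2K}{\alpha m_i}\,\mathbb Es^{(i)}\le\frac{2K}{\alpha m}\,\mathbb Eu\le\frac\tau2\,\mathbb Eu .$$
Whatever happened earlier, the episode therefore has expected regret at least $n\tau\,\mathbb Eu/2$. Also $u\in[B/Q_n,B/2]$, where $Q_n=2^{M_1}$.

**Step 2: an episode against a deterministic learner.** Let $\rho=\alpha\tau/2$ and $A_j=B\rho^j$. Associate with index $j$ the cell $(A_{j+1}/\alpha,\ A_j/\alpha]$. These cells are disjoint.

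Start with the window of indices $\{1,\dots,(K+1)^n\}$. In each round, split the window into $K+1$ equal blocks of consecutive indices. Some block $\{j_1,\dots,j_2\}$ has no candidate in any of its cells. Make this block the new window, and use the score $A_{j_1}$.

The windows are nested, so $A_{j_2}\le u\le A_{j_1}$. The learner's output $q$ falls into one of two cases.

- If $q>A_{j_1}/\alpha$, its gain is nonpositive by (7).
- Otherwise $q\le A_{j_2+1}/\alpha=\tau A_{j_2}/2$, and its gain is at most $\tau u/2$.

The episode has regret at least $n\tau u/2$. Also $u\in[B/Q_n,B/2]$, now with $Q_n=\rho^{-(K+1)^n}$.

**Step 3: joining episodes.** Suppose $nQ_n\le BT/P$. Charge $2u\le B$ to each episode, and start a new episode whenever the total charge is at most $P-B$. The final charge $S$ then satisfies $P/2\le S\le P$.

There are at most $PQ_n/(2B)$ episodes, so they fit into $T$ rounds. In any remaining rounds set $s_t=u_t=0$, which contributes nonnegative regret. The comparator has path length at most $S\le P$.

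Whether an episode starts is determined by the earlier episodes. Summing the episode bounds therefore gives expected regret at least
$$\frac{n\tau}4\,\mathbb ES\ge\frac{n\tau P}8 .$$
In Step 1 the whole sequence is independent of the learner's coins, so some fixed realization attains this bound. In Step 2 the sequence is already fixed.

**Step 4: choosing $n$.** In Step 1, $M_i\le2m2^{M_{i+1}}$. Choose an integer $C=C(\alpha,k)$ such that $2m2^y\le e^y$ for all $y\ge\mathrm{tow}(C)$. Induction gives $M_1\le\mathrm{tow}(n+C)$. Since $n\le M_1$, we get $nQ_n\le\mathrm{tow}(n+C+2)$. We may thus take $n=\log^*(BT/P)-C-3$, which is at least $\frac12\log^*(BT/P)$ once $c$ is small enough.

In Step 2, $\log\log(nQ_n)\le C'n$ for some $C'=C'(\alpha,k)$. We may take $n=\lfloor\log\log(BT/P)/C'\rfloor$, which is positive once $c$ is small enough. ∎

### B.4 Proof of Theorem 3

Fix a round and drop $t$. Write $h=g+\Delta$, where
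$$g=\hat F(\hat q)-\tau,\qquad \Delta(y)=\mathbf 1\{s\le y\}-\mathbf 1\{s\le\hat q\}.$$
The function $\Delta$ is nondecreasing, vanishes at $\hat q$, and takes values in $\{-1,0,1\}$.

Let $\sigma(y)=|p(y)-\mathbf 1\{y<\hat q\}|$. By (3), $\sigma$ has integral $w$ on each side of $\hat q$. In particular $w\le\min(\hat q,B-\hat q)$, so $r\in[0,B]$. With $J=\int_0^B\sigma|\Delta|$, we have
$$\int_0^Bph=\int_0^{\hat q}h+J,\qquad\int_0^Bp(1-p)h^2\le\int_0^B\sigma\,(2g^2+2|\Delta|)=4wg^2+2J .$$

Let $\mu=-6\log(1-p+pe^{-h/6})$. Apply $e^x\le1+x+x^2$, valid for $|x|\le1$, to $-h/6$ times a centered Bernoulli$(p)$ variable. This gives $\mu\ge ph-p(1-p)h^2/6$, and hence
$$\int_0^B\mu\ge\int_0^{\hat q}h+\tfrac23(J-wg^2).\tag{8}$$

Suppose $g\le0$, so that $0\le r-\hat q\le2w/3$. Then
$$\int_{\hat q}^r\Delta\le\tfrac23\int_{\hat q}^{\hat q+w}\Delta\le\tfrac23\int_{\hat q}^Bp\Delta\le\tfrac23J .$$
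The first two steps use the monotonicity of $\Delta$. The second also uses that $0\le p\le1$ and that $p$ has integral $w$ on $[\hat q,B]$. For $g>0$, the same argument applies with $1-p$ on $[0,\hat q]$. Since $g(r-\hat q)=-\frac23wg^2$, comparison with (8) gives
$$\int_0^rh\le\int_0^B\mu.\tag{9}$$

Now fix a level $y$. Let $(v_t)$ be a Markov chain on $\{0,1\}$ with uniform start and switching probability $\gamma$. The update of $p_t(y)$ is the forward recursion for this chain, so
$$e^{-\sum_t\mu_t(y)/6}=\mathbb E_v\,e^{-\sum_tv_th_t(y)/6}.$$
Keep only the path $v_t=\mathbf 1\{y<u_t\}$, and let $S(y)$ be its number of switches. This path has probability at least $\gamma^{S(y)}/(2e)$. Therefore
$$\sum_t\mu_t(y)\le\sum_t\mathbf 1\{y<u_t\}h_t(y)+6\log(2e)+6S(y)\log(T+1).$$
Integrating over $y$, and using $\int_0^BS(y)\,dy=P_T$ and (9),
$$\sum_t\int_{u_t}^{r_t}h_t\le11B+6P_T\log(T+1).$$

Finally, $\ell_t'(y)=h_t(y)+\mathbf 1\{s_t\le\hat q_t\}-\hat F_t(\hat q_t)$ almost everywhere. The additional term contributes $\mathbb E[(F_t(\hat q_t)-\hat F_t(\hat q_t))(r_t-u_t)]$ to the regret in round $t$, and $|r_t-u_t|\le B$. ∎

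### B.5 Proof of Theorem 4

Put $c_t=\mathrm{err}_t-\alpha$ and $W_t=\sum_jW_t^j$. Since $T\ge11$, we have $\eta\le1/2$, so all weights stay positive. By (4),
$$W_{t+1}-W_t=c_t(q_t-r_t)/B\le1 .$$
Indeed, $c_t>0$ implies $q_t<B$, and $c_t<0$ implies $q_t\ge0$. Hence $W^j_{T+1}\le T+3$ for each $j$.

Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
$$\sum_tc_t\frac{\phi_t^j}B\le\frac{\log(T+3)}\eta+\eta T=2\sqrt{T\log(T+3)}.\tag{10}$$
The cases $j=1,2$ give the coverage bound.

Since $-c_t$ is a subgradient of $\ell_t$ at $q_t$,
$$\sum_t[\ell_t(q_t)-\ell_t(r_t)]\le\sum_tc_t(r_t-q_t)=B(3-W_{T+1})\le3B .$$
In the same way,
$$\sum_t[\ell_t(q_t)-\ell_t(b_t)]\le\sum_tc_t(b_t-q_t)\le3B+\sum_tc_t\phi_t^3,$$
and (10) with $j=3$ completes the proof. ∎
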